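# A short proof of the oracle inequality for topologically penalized regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least squares regression on the first Laplace–Beltrami eigenfunctions of a compact manifold, penalized by the total persistence of the fitted function. Hacquard, Balasubramanian, Blanchard, Levrard and Polonik bounded both the error and the persistence of this estimator. We give a short proof of their theorem, in a somewhat stronger form. The persistence bound comes from Pythagoras' theorem and one Gaussian integral. For the error bound, a scalar convolution identity replaces matrix concentration, and an inclusion of sub-level sets replaces the stability theorem for persistence diagrams. The only tail bound taken for granted is Markov's inequality.

## 1. Introduction

When the covariates of a regression problem lie on a manifold, the regression function can be expanded in the Laplace–Beltrami eigenbasis, and its oscillations can be measured by persistent homology. Hacquard et al. (2022) combine these two ideas by adding the total persistence of the fitted function to the least squares criterion. This is their non-convex penalty $\Omega_2$. Their main result, Theorem 6, says that the minimizer is close to the true function and that its persistence is not much larger.

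Their proof splits the excess risk into two empirical processes and a penalty term. The first process is controlled by the concentration inequality of Kontorovich (2014), followed by Hoeffding's inequality. The second is controlled by the two-sided matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1), which is derived there from Lieb's concavity theorem. The penalty term is controlled by an inequality of Polterovich et al. (2020), a consequence of the stability theorem of Cohen-Steiner et al. (2007). The proof below needs neither this decomposition nor any of these results. Beyond calculus and linear algebra, it uses the defining property of a barcode and two textbook estimates on the Laplacian, all stated in Section 2.

Several of our steps are borrowed. Projecting the noise onto the column space of the design is standard in fixed-design regression (see Rigollet and Hütter, 2023), and the Gaussian integral that bounds this projection is that of Hsu et al. (2012). The inclusion of sub-level sets is the first step of Cohen-Steiner et al. (2007). We integrate it over the level instead of building a matching between diagrams, which yields an inequality of the type found in Polterovich et al. (2019, 2020).

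The statement of our bound on the design is a case of the matrix Chernoff inequality, whose use in least squares appears in Cohen et al. (2013). The trace exponential in its proof goes back to Ahlswede and Winter (2002). The closest argument we know is that of Mackey et al. (2014), who obtain a differential inequality for its expectation from exchangeable pairs and a trace inequality; see also Tropp (2025) for lower tails. For rank-one summands, we obtain such an inequality directly by leaving out one observation.

Section 2 describes the model and the estimator. Section 3 states the guarantees and compares them with the original ones. Section 4 contains all the proofs.

## 2. Methodology

### 2.1 Regression on the Laplace eigenbasis

Let $\mathcal M$ be a compact smooth Riemannian manifold of dimension $d\ge1$ without boundary. Let $0\le\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of its Laplace–Beltrami operator. The eigenfunctions $\Phi_1,\Phi_2,\dots$ are taken orthonormal for the uniform probability measure. The short-time estimate of the heat kernel and Weyl's law (Chavel, 1984, Chapter VI) give constants $c_1,c_2$, depending only on $\mathcal M$, such that

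$$
\sum_{j\ge1}e^{-t\lambda_j}\Phi_j(z)^2\le c_1t^{-d/2}\quad(z\in\mathcal M,\ 0<t\le1),
\qquad
\lambda_p\le c_2\,p^{2/d}\quad(p\ge1). \tag{1}
$$

Throughout, $c=c_1e^{c_2}$.

Fix $p\ge1$, and write $\Phi=(\Phi_1,\dots,\Phi_p)^T$ and $f_\theta=\langle\theta,\Phi\rangle$ for $\theta\in\mathbb R^p$. We observe

$$Y_i=f^\star(X_i)+\varepsilon_i,\qquad i=1,\dots,n.$$

The $X_i$ are independent and uniform on $\mathcal M$. The $\varepsilon_i$ are i.i.d., independent of the $X_i$, and sub-Gaussian with parameter $\sigma^2>0$, meaning that $\mathbb E e^{s\varepsilon_i}\le e^{\sigma^2s^2/2}$ for all real $s$. We denote by $\mathbf X$ the $n\times p$ matrix with rows $\Phi(X_i)^T$, and by $\Pi$ the orthogonal projection of $\mathbb R^n$ onto its column space.

### 2.2 Total persistence

Let $H$ denote homology over a fixed field, summed over all degrees. The barcode of a Morse function $f$ is the finite multiset of intervals $[a,b)$, with $b\le\infty$, such that for all $s\le t$,

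$$
\operatorname{rank}\big(H(\{f\le s\})\to H(\{f\le t\})\big)=\#\{\text{bars containing }[s,t]\}. \tag{2}
$$

See Edelsbrunner and Harer (2010, Chapter VII). The pairs $(a,b)$ are the points of the persistence diagram. We write $\nu(f)$ for the number of finite bars. The number of infinite bars is the total Betti number $\zeta=\dim H(\mathcal M)$.

As in Hacquard et al. (2022), each bar is clipped at $\bar b=\min(b,\max f)$, and the total persistence is

$$
\chi(f)=\sum_{[a,b)}(\bar b-a)=\int_{-\infty}^{\max f}\dim H(\{f\le t\})\,dt. \tag{3}
$$

The second equality follows from (2) with $s=t$. We also follow their convention for a continuous function $h$ that is not Morse: $\chi(h)\in[0,\infty]$ is a limit of $\chi(h_k)$ along Morse functions $h_k$ converging uniformly to $h$. Our arguments are valid for any choice of this sequence.

### 2.3 The penalized estimator

For $\mu>0$, let $\hat\theta$ minimize

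$$
\mathcal L(\theta)=\frac1n\|Y-\mathbf X\theta\|^2+\mu\,\chi(f_\theta),
$$

and put $\hat f=f_{\hat\theta}$. The factor $1/n$ is omitted from equation (2) of Hacquard et al. (2022), but it is the normalization used in the proof of their theorem.

## 3. Theoretical guarantees

We work under the assumption called A2 in the original paper.

**Assumption 1.** The function $f^\star$ is Morse and equals $f_{\theta^\star}$ for some $\theta^\star\in\mathbb R^p$.

### 3.1 Guarantees for the persistence penalty

**Theorem 1.** *Under Assumption 1, let $x>0$. With probability at least $1-e^{-x}$,*

$$
\chi(\hat f)\le\chi(f^\star)+\frac{8\sigma^2(p+x)}{3\mu n}. \tag{4}
$$

*With probability at least $1-e^{-x}-p\,e^{-n/(32cp)}$, inequality (4) holds together with*

$$
\|\hat\theta-\theta^\star\|^2\le\frac{16\sigma^2(p+x)}{n}+72\,c\,p\,(\nu(f^\star)+\zeta)^2\mu^2. \tag{5}
$$

The original theorem follows, with the numerical constants of its statement.

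**Corollary 2** (Hacquard et al., 2022, Theorem 6). *There is a constant $C(\mathcal M)$, depending only on $\mathcal M$, with the following property. Under Assumption 1, for every $x>0$, with probability larger than*

$$1-2e^{-x}-\exp\Big(-\frac{0.1\,n}{C(\mathcal M)p}+\ln(2p)\Big),$$

*both of the following hold:*

$$
\|\hat\theta-\theta^\star\|^2\le16\frac{p\sigma^2}{n}\Big[1+C(\mathcal M)\sqrt{\tfrac{2x}{n}}\Big](1+\sqrt x)^2+4C(\mathcal M)\,p\,(2\nu(f^\star)+\zeta)^2\mu^2,
$$

$$
\chi(\hat f)\le\chi(f^\star)+16\frac{p\sigma^2}{\mu n}\Big[1+C(\mathcal M)\sqrt{\tfrac{2x}{n}}\Big](1+\sqrt x)^2+8C(\mathcal M)\,p\,(2\nu(f^\star)+\zeta)^2\mu.
$$

The original statement leaves $C(\mathcal M)$ unspecified. We take $C(\mathcal M)=18c$.

### 3.2 Contrasting the two results

Theorem 1 has the sum $p+x$ in place of the product $p(1+\sqrt x)^2$. The factor in square brackets is also gone. It accounts for the fluctuations of $\sum_i\|\Phi(X_i)\|^2$, whereas our bound on the projected noise depends on the design only through its rank.

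The two conclusions are also obtained in the opposite order. The original proof deduces the persistence bound from the error bound. Here (4) comes first and uses no geometry or topology. It therefore requires no relation between $n$ and $p$, and has no term that grows with $\mu$. Both bounds hold for any $\hat\theta$ with $\mathcal L(\hat\theta)\le\mathcal L(\theta^\star)$.

Finally, Lemma 4 below has the factor $2(\nu+\zeta)$ where Lemma 2 of Hacquard et al. (2022) has $2\nu+\zeta$. With clipping at the maximum, some increase is necessary. On the torus, $f(z_1,z_2)=2\cos z_1+\cos z_2$ has $\nu=0$ and $\zeta=4$. For small $\delta$, compose $f$ with an increasing diffeomorphism of $\mathbb R$, within $\delta$ of the identity, that lowers the maximum by $\delta$ and raises the other three critical values by $\delta$. Then $\chi$ drops by $6\delta>4\delta$. In Corollary 2, this affects only the value of $C(\mathcal M)$.

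## 4. Proofs for Section 3

### 4.1 Proof of Theorem 1

We use two deterministic lemmas and two probabilistic ones. The first is classical, as is its proof.

**Lemma 3.** *For all $z\in\mathcal M$, $\|\Phi(z)\|^2\le cp$. Hence $\|f_\theta\|_\infty\le\sqrt{cp}\,\|\theta\|$ for all $\theta$.*

**Proof.** Take $t=p^{-2/d}$ in (1). Then $t\lambda_j\le c_2$ for $j\le p$, so $e^{-c_2}\|\Phi(z)\|^2\le c_1p$. The second claim is the Cauchy–Schwarz inequality. ∎

The next lemma limits how much a perturbation can lower the total persistence.

**Lemma 4.** *If $f$ is Morse and $h$ is continuous, then $\chi(f)-\chi(h)\le2(\nu(f)+\zeta)\|f-h\|_\infty$.*

**Proof.** By passing to the limit, we may assume that $h$ is Morse. Let $\delta=\|f-h\|_\infty$, so that

$$\{f\le t-\delta\}\subset\{h\le t\}\subset\{f\le t+\delta\}.$$

Let $N(t)$ count the bars $[a,b)$ of $f$ with $a+\delta\le t<\bar b-\delta$. By (2), $N(t)$ is at most the rank of $H(\{f\le t-\delta\})\to H(\{f\le t+\delta\})$. This map factors through $H(\{h\le t\})$, so $N(t)\le\dim H(\{h\le t\})$. Also $N(t)=0$ for $t\ge\max h$, since $\max h\ge\max f-\delta$. By (3),

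$$
\chi(h)\ge\int_{\mathbb R}N(t)\,dt=\sum_{[a,b)}(\bar b-a-2\delta)_+\ge\chi(f)-2(\nu(f)+\zeta)\delta. \qquad ∎
$$

The noise enters only through its projection.

**Lemma 5.** *With probability at least $1-e^{-x}$, $\ \|\Pi\varepsilon\|^2\le\frac83\sigma^2(p+x)$.*

**Proof.** Condition on the $X_i$, and let $g$ be an independent standard Gaussian vector in $\mathbb R^n$. Computing the second expectation below first in $g$, or first in $\varepsilon$, gives

$$
\mathbb E\exp\Big(\frac{3\|\Pi\varepsilon\|^2}{8\sigma^2}\Big)
=\mathbb E\exp\Big(\frac{\sqrt3}{2\sigma}\langle\Pi g,\varepsilon\rangle\Big)
\le\mathbb E\exp\Big(\frac38\|\Pi g\|^2\Big)
=2^{\operatorname{rank}\Pi}\le e^p .
$$

Markov's inequality gives the claim. ∎

For the design, a lower bound is enough.

**Lemma 6.** *With probability at least $1-p\,e^{-n/(32cp)}$, $\ \|\mathbf X\theta\|^2\ge\frac34n\|\theta\|^2$ for all $\theta\in\mathbb R^p$.*

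**Proof.** Put $K=cp$, $v=\Phi(X_n)$, $S=\sum_{i=1}^n\Phi(X_i)\Phi(X_i)^T$ and $A=S-vv^T$. Then $A$ is independent of $v$, $\mathbb E\,vv^T=I_p$, and $\|v\|^2\le K$ by Lemma 3. Consider the nonnegative functions

$$\alpha(t)=v^Te^{-tA}v,\qquad\beta(t)=v^Te^{-tS}v .$$

Since $S-A=vv^T$, the derivative of $s\mapsto v^Te^{-sA}e^{-(t-s)S}v$ is $\alpha(s)\beta(t-s)$. Hence

$$
\alpha(t)-\beta(t)=\int_0^t\alpha(s)\beta(t-s)\,ds, \tag{6}
$$

and in particular $\beta\le\alpha$ on $[0,\infty)$. Diagonalizing $A$ shows that $\alpha$ is a nonnegative combination of exponentials, so it is log-convex. The integrand in (6) is therefore at most $\alpha(s)\alpha(t-s)\le\alpha(0)\alpha(t)\le K\alpha(t)$, which gives

$$\beta(t)\ge(1-Kt)\,\alpha(t).$$

Now let $m(t)=\mathbb E\operatorname{tr}e^{-tS}$. As $S$ is bounded, we may differentiate under the expectation. For $0\le t\le1/K$,

$$
-m'(t)=n\,\mathbb E\beta(t)\ge n(1-Kt)\,\mathbb E\alpha(t)=n(1-Kt)\,\mathbb E\operatorname{tr}e^{-tA}\ge n(1-Kt)\,m(t).
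$$

The first equality holds because the $n$ summands of $S$ contribute equally to $\mathbb E\operatorname{tr}(Se^{-tS})$. The second follows by averaging over $v$. The last inequality holds because $A\preceq S$, so each ordered eigenvalue of $A$ is at most the corresponding one of $S$.

Integrating from $m(0)=p$ gives $m(t)\le p\,e^{-nt+nKt^2/2}$. By Markov's inequality with $t=1/(4K)$,

$$
\mathbb P\big(\lambda_{\min}(S)\le\tfrac34n\big)\le e^{3nt/4}\,m(t)\le p\,e^{-n/(32K)} .
$$

Since $S=\mathbf X^T\mathbf X$, this is the claim. ∎

**Proof of Theorem 1.** Let $u=\mathbf X(\hat\theta-\theta^\star)$, so that $Y-\mathbf X\hat\theta=\varepsilon-u$ and $\Pi u=u$. By Pythagoras' theorem, the inequality $\mathcal L(\hat\theta)\le\mathcal L(\theta^\star)$ reads

$$
\|u-\Pi\varepsilon\|^2+n\mu\big(\chi(\hat f)-\chi(f^\star)\big)\le\|\Pi\varepsilon\|^2. \tag{7}
$$

Dropping the first term and applying Lemma 5 proves (4).

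Next, let $r=\|\hat\theta-\theta^\star\|$ and $L=2\mu(\nu(f^\star)+\zeta)\sqrt{cp}$. Lemmas 3 and 4 give $\mu(\chi(f^\star)-\chi(\hat f))\le Lr$. On the event of Lemma 6, (7) then yields

$$
\frac34r^2\le\frac{\|u\|^2}{n}\le\frac{2\|u-\Pi\varepsilon\|^2+2\|\Pi\varepsilon\|^2}{n}\le\frac{4\|\Pi\varepsilon\|^2}{n}+2Lr .
$$

Since $2Lr\le r^2/12+12L^2$, we obtain $r^2\le6\|\Pi\varepsilon\|^2/n+18L^2$. On the event of Lemma 5, this implies (5). A union bound over the two events finishes the proof. ∎

### 4.2 Proof of Corollary 2

Take $C(\mathcal M)=18c$. Since $0.1/C(\mathcal M)\le1/(32c)$, the failure probability in Theorem 1 is smaller than the one allowed in Corollary 2. Moreover,

$$
p+x\le p(1+\sqrt x)^2
\qquad\text{and}\qquad
72c\,(\nu(f^\star)+\zeta)^2\le4C(\mathcal M)(2\nu(f^\star)+\zeta)^2 .
$$

Thus (5) implies the first inequality of the corollary, and (4) implies the second. ∎
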